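# Symmetric tensors of odd order: optimization landscape, parity, and the exact cost of one eigenpair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every real symmetric tensor has a real eigenpair, and finding one is often regarded as the easy part of the tensor eigenvalue problem. For special classes, such as regular simplex tensors, this view is supported by a complete description of the optimization landscape. For general tensors, NP-hardness results do not decide the matter, because a solution always exists. In this paper, we determine the complexity of this task for every odd order $m\ge3$. An eigenpair then exists for two independent reasons: a form attains its maximum on the sphere, and the generic number of complex eigenvectors is odd. We prove that computing one approximate eigenpair is complete for $\mathsf{PPA}\cap\mathsf{PLS}$, the class of search problems solvable by both kinds of argument. If the eigenvector must be a fixed point of the tensor power method, the problem becomes $\mathsf{PLS}$-complete. The proof constructs a cubic form all of whose critical points on the sphere, including the saddle points, are hard to find.

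## 1 Introduction

Eigenpairs of symmetric tensors were introduced by Lim [1] and Qi [2], and are now a standard tool in low-rank approximation and in the estimation of latent variable models [3]. In this paper, an eigenpair always means a real Z-eigenpair. The classical way to compute one is the tensor power method (TPM) or its shifted version [4].

Guarantees for TPM have mainly been obtained for special tensors. For orthogonally decomposable tensors, the robust eigenvectors, that is, the attracting fixed points of TPM, are the generating vectors [3]. The same was conjectured for regular simplex tensors in [5] and proved for the triangle in [6]. Recently, Wang [7] settled this conjecture by enumerating all eigenpairs and identifying the locally maximized ones.

For general tensors, computing the largest eigenvalue is NP-hard [8]. The usual response is to ask for only one eigenpair, a task that [7] describes as relatively easy. This leads to a basic question: *can some eigenpair of a symmetric tensor be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, as it can for a matrix?*

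Since a solution always exists, the problem is not NP-hard unless $\mathsf{NP}=\mathsf{coNP}$ [9]. Such problems are classified by the argument that proves existence. For odd order $m$ and dimension $n$, there are two arguments. The first is maximization on the sphere, which corresponds to the class $\mathsf{PLS}$ [10]. The second is that the generic number $1+(m-1)+\dots+(m-1)^{n-1}$ of complex eigenvectors [11] is odd. Parity arguments correspond to the class $\mathsf{PPA}$ [12].

The main contributions are as follows.

- For every odd $m\ge3$, computing one eigenpair is complete for $\mathsf{PPA}\cap\mathsf{PLS}$. Thus the question above has a positive answer only if every problem in this class is solvable in polynomial time.
- To our knowledge, this is the first complete problem for $\mathsf{PPA}\cap\mathsf{PLS}$ whose input is an explicit array of numbers rather than a circuit.
- If the eigenvalue must be positive, as in the definition of robustness in [7], the problem is $\mathsf{PLS}$-complete.

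Section 2 gives the definitions and the main theorem, and Section 3 proves the upper bounds. Section 4 states the landscape theorem behind the lower bounds, whose proof occupies Section 5. Section 6 completes the proof of the main theorem, and Section 7 discusses limitations.

## 2 Preliminaries

Let $T^m(\mathbb R^n)$ be the space of real symmetric tensors of order $m$ and dimension $n$. We write $|\cdot|$ for the Euclidean norm, identify $\mathbb C$ with $\mathbb R^2$, and set $t_+=\max(t,0)$. The function $\psi$ equals $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$.

### 2.1 Optimization theory of tensor eigenpairs

An eigenpair of $\mathcal S\in T^m(\mathbb R^n)$ is a real pair $(\lambda,\mathbf v)$ with $\mathcal S\mathbf v^{m-1}=\lambda\mathbf v$ and $|\mathbf v|=1$. Define the residual
$$\mathbf r(\mathbf v)=\mathcal S\mathbf v^{m-1}-(\mathcal S\mathbf v^m)\mathbf v .$$
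The gradient of the form $\mathcal S\mathbf v^m$ on the unit sphere, denoted by $\operatorname{grad}$, is $m\,\mathbf r(\mathbf v)$. Hence the eigenvectors are its critical points.

**Definition 1.** Fix an odd $m\ge3$. The input consists of a rational tensor $\mathcal S\in T^m(\mathbb R^n)$ and a rational $\varepsilon>0$, written in binary. The output is a nonzero rational vector, whose normalization is denoted by $\mathbf v$.

- $\mathrm{EIG}_m$ requires $|\mathbf r(\mathbf v)|\le\varepsilon$.
- $\mathrm{FIX}_m$, defined for $\mathcal S\ne0$, requires $\lambda=\mathcal S\mathbf v^m>0$ and $|\mathbf r(\mathbf v)|\le\varepsilon\lambda$.

The ratio $|\mathbf r(\mathbf v)|/\lambda$ is the tangent of the angle between $\mathbf v$ and $\mathcal S\mathbf v^{m-1}$. So $\mathrm{FIX}_m$ asks for an approximate fixed point of TPM.

### 2.2 Total search problems

$\mathsf{PLS}$ consists of the problems reducible to finding a local optimum of a succinctly described discrete objective. $\mathsf{PPA}$ consists of those reducible to finding a second leaf in a succinctly described graph of maximum degree two. Its directed version is $\mathsf{PPAD}\subseteq\mathsf{PPA}$. We use four known facts.

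**(F1)** The problem ITER is $\mathsf{PLS}$-complete [13, 14]. A circuit computes $\sigma:\{1,\dots,J\}\to\{1,\dots,J\}$, and the set $\mathbb A=\{u:\sigma(u)>u\}$ contains $1$. The task is to find $u\in\mathbb A$ with $\sigma(u)\notin\mathbb A$.

**(F2)** The problem TUCKER is $\mathsf{PPA}$-complete [15]. A circuit labels an exponentially fine square grid by $\pm1,\pm2$, with opposite labels at antipodal boundary points. The task is to find a cell with two oppositely labelled corners.

**(F3)** Given an ITER instance $I$ and a TUCKER instance $I'$, solving either one of them is complete for $\mathsf{PPA}\cap\mathsf{PLS}$. This is immediate from (F1) and (F2), as in [16]. We call it solving $(I,I')$.

**(F4)** Finding an approximate zero of a polynomially computable and polynomially continuous tangent field on an even-dimensional sphere is in $\mathsf{PPAD}$. The dimension may be part of the input [17, Theorem 4].

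### 2.3 Conventions on sizes

A positive number is *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}}$ in the length of the instance. A function is *efficient* if it and its gradient can be evaluated to $p$ bits in time polynomial in $p$ and that length, and have moderate bounds and Lipschitz constants on moderate balls.

Each construction chooses a bounded number of parameters in succession. "Large" and "small" refer to moderate thresholds computable from the earlier choices. Constants in $O(\cdot)$ are moderate and independent of the parameters chosen in the current step. The symbol $O_1(\cdot)$ bounds a function together with its gradient. Efficiently computable irrational coefficients are allowed until Section 6.

**Definition 2.** A point is *$\varepsilon$-critical* if the gradient there has norm at most $\varepsilon$. A point *yields a solution* if a solution can be computed in polynomial time from polynomially many of its digits. A function *encodes* an instance if, for some moderate $\varepsilon$, every $\varepsilon$-critical point yields a solution.

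### 2.4 Main focus of this work

**Theorem 1.** *Let $m\ge3$ be odd. Then the following statements hold.*

1. *$\mathrm{EIG}_m$ is complete for $\mathsf{PPA}\cap\mathsf{PLS}$. Hardness holds for even $n$, whereas the restriction to odd $n$ lies in $\mathsf{PPAD}\cap\mathsf{PLS}$.*
2. *$\mathrm{FIX}_m$ is $\mathsf{PLS}$-complete.*

(1) *Existing works.* Fearnley, Goldberg, Hollender and Savani proved that finding a KKT point on a box is complete for $\mathsf{PPAD}\cap\mathsf{PLS}$ [14], even for quadratic objectives [18]. Hollender and Zampetakis proved $\mathsf{PLS}$-completeness for stationary points of bounded smooth functions on the plane, specified by Turing machines [19]. Ahmadi and Hall [20] treat unconstrained problems, where a critical point need not exist. A graph problem complete for $\mathsf{PPA}\cap\mathsf{PLS}$ was found by Ishizuka [21], and black-box separations between such intersections are given in [22].

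(2) *Difficulties.* First, a reduction must control every critical point on the whole sphere, and a cubic form cannot be modified locally. Second, a hard function placed in a ball with standard boundary behaviour gives a problem in $\mathsf{PPAD}$. To reach $\mathsf{PPA}$, the computation has to extend along a path from $\mathbf v$ to $-\mathbf v$. Along this path the form changes sign, and so does every penalty that enforces the computation.

## 3 Relation between eigenpairs and total search problems

**Lemma 1.** *For odd $m$, both problems lie in $\mathsf{PLS}$, and $\mathrm{EIG}_m$ lies in $\mathsf{PPA}$. For odd $n$, $\mathrm{EIG}_m$ lies in $\mathsf{PPAD}$.*

*Proof.* The last claim is (F4) applied to $\mathbf r$, the case $n=1$ being trivial.

For $\mathsf{PLS}$, take a fine grid in the shell $1/2\le|x|\le2$. The objective is $\mathcal Sx^m/|x|^m$, rounded to polynomially many bits. If $|\mathbf r|>\varepsilon$, a short gradient step, followed by normalization and rounding, increases it by a moderate amount. Hence local optima solve $\mathrm{EIG}_m$.

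If $\mathcal S\neq0$, its form is nonzero at some point with entries in $\{0,\dots,m\}$ and at most $m$ nonzero entries. Changing the sign if necessary gives a starting point with moderate value $\lambda_0>0$. Send all points of lower value to this point and use the tolerance $\varepsilon\lambda_0/2$. Local optima then solve $\mathrm{FIX}_m$.

For $\mathsf{PPA}$, the field $g(x)=|x|^2\mathcal Sx^{m-1}-(\mathcal Sx^m)x$ is even and orthogonal to $x$. On $[-1,1]^n$ put
$$G=(1-\chi)x+\chi g,\qquad \chi=(2\|x\|_\infty-1)_+ .$$
Use the Kuhn triangulation with small dyadic mesh $h$. Its simplices are the chains $x^0,\dots,x^n$ in which each step raises a new coordinate by $h$, and it is centrally symmetric. Label a vertex by the largest $i$ with $G_i>0$, or by $0$ if there is none.

Join two simplices if they share a facet labelled $1,\dots,n$, or if they have antipodal boundary facets so labelled. Since $G$ is even on the boundary, the degrees are at most two, and the leaves are exactly the fully labelled simplices.

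Where $G(x)=x$, labels do not decrease along a chain. A fully labelled chain there must start at $0$ and raise the coordinates in order, so it is unique. This is the known leaf. At any other leaf, $\|x\|_\infty\ge1/2$ and $|G|=O(h)$. Since $|G|^2=(1-\chi)^2|x|^2+\chi^2|g|^2$, we obtain $|g|=O(h)$, which solves $\math_{}\mathrm{EIG}_m$. $\blacksquare$

## 4 Optimization landscape

The lower bounds follow from two landscapes. The first has a single easy eigenvector up to sign, with eigenvalue zero. The second has none. From now on, $I$ is an ITER instance and $I'$ is a TUCKER instance, and all constructions take polynomial time.

**Theorem 2.**

1. *There are polynomially bounded integers $j$ and $B_0$, with $j$ even, such that the following holds for every polynomially bounded $k=jB$ with $B\ge B_0$. One can construct a moderate $\varepsilon$ and a cubic form*
$$g(x,y)=xA(y)+C(y),\qquad (x,y)\in\mathbb R\times\mathbb R^k,$$
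*with $|y|^2/2\le A(y)\le2|y|^2$, such that every unit vector with $|\operatorname{grad}g|<\varepsilon|y|$ yields a solution of $I$.*
2. *One can construct a cubic form in an even number of variables whose restriction to the unit sphere encodes $(I,I')$.*

**Remark 1.** The sign change in Section 2.4 is handled by the expression $2yR-x_1y^2$, which is cubic when $R$ is quadratic. Eliminating $y$ gives the penalty $R^2/x_1$. Its coefficient changes sign by passing through infinity, and at $x_1=0$ the variable $y$ is an exact Lagrange multiplier. The constraint $R=0$ is therefore enforced along the whole path.

## 5 Proof for Theorem 2

The proof is organized as follows.

- Section 5.1 gives a smooth function encoding $I$ and a way to reformulate smooth models by quadratic equations.
- Section 5.2 prepares part (1), which controls the eigenvalues away from zero.
- Section 5.3 builds the landscape near eigenvalue zero, where $I'$ is placed.
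- Section 5.4 combines them. The proofs of Lemmas 2–4 are deferred to Section 5.5.

### 5.1 Model reformulation by quadratic equations

The first lemma is a variant of the "PLS labyrinth" of [14], which was used in periodic form in [19].

**Lemma 2.** *There are a moderate $\gamma$ and an efficient function $\Pi(\phi,z)$ on $\mathbb R^2$, $2\pi$-periodic in $\phi$, such that:*

1. *$\Pi=z^2$ for $|z|\ge2$, and $z\,\partial_z\Pi\ge0$ for $|z|\ge1$;*
2. *every point with $|\partial_z\Pi|\le\gamma$ and $\partial_\phi\Pi\le\gamma$ yields a solution of $I$.*

A *network* has an angle $\phi$ and a real vector $s$ as inputs. It consists of complex variables $\omega_0,\dots,\omega_q$ and residuals
$$r_j=(1+\mathrm i\ell_j)\omega_j-e_j .$$
Here $\ell_0=0$ and $e_0=e^{\mathrm i\phi}$. For $j\ge1$, $e_j=1$ and $\ell_j$ is a real-valued affine function of $s,\omega_0,\dots,\omega_{j-1}$. The equations $r=0$ have a unique solution $\omega^*(\phi,s)$. An *output* is a real-valued affine function $o(\omega)$.

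Call a function of $\phi$ and boundedly many real variables *admissible* if it is a sum of boundedly many efficient functions, each $2\pi$-periodic in $\phi$ and vanishing outside a moderate ball in the real variables on which it depends.

**Lemma 3.** *Given an admissible $G$ and a moderate $\varepsilon$, one can construct a network and an output with $\|o(\omega^*)-G\|_{C^1}\le\varepsilon$.*

Introduce complex multipliers $\mu_j$ and weights $K_j=K^{q+1-j}$, and put
$$\Lambda=o(\omega)+\sum_j\Big(2\langle\mu_j,r_j\rangle-\frac{\xi}{K_j}|\mu_j|^2\Big)+\nu|\omega|^2 ,\tag{1}$$
where $\xi$ and $\nu$ are treated as constants.

**Lemma 4.** *Let $K$ be large, $|\xi|\le1$, $\xi\nu\ge-1$, and $|\nabla_{(\omega,\mu)}\Lambda|\le\varepsilon\le1$. Then, with constants depending only on the network and its output:*

1. *$|\omega_j|\le2$ for all $j$, and $|\mu|+|\nabla_{(\phi,s)}\Lambda|=O(1+|\nu|)$;*
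2. *if $|\nu|\le1$, then $\omega-\omega^*$ and $\nabla_{(\phi,s)}\Lambda-\nabla[o(\omega^*)]$ are $O(\varepsilon+|\nu|+1/K)$.*

### 5.2 The landscape away from eigenvalue zero

We use the following observation twice. On the unit sphere, the gradient of $\sum_l l|u_l|^2$ has blocks $2(l-\bar l)u_l$, where $\bar l$ is the value of the function. Hence, at an $\varepsilon$-critical point, all blocks but one have norm at most $\varepsilon$.

**Lemma 5.** *One can construct a polynomial of degree at most $10$, in an even number of variables, whose restriction to the unit sphere encodes $I$.*

*Proof.* *Step 1.* Apply Lemma 3 to $\Pi-z^2$ with small error. Add a real variable $z'$ so that $w=(z,z',\omega)$ has even dimension $p$, and set
$$P(e_0,w)=z^2+z'^2+o(\omega)+\sum_jK_j|r_j|^2+\delta|w|^4 .$$
At an $\varepsilon$-critical point in $(\phi,w)$, Lemma 4 applies with $\xi=1$, $\mu_j=K_jr_j$ and $\nu=2\delta|w|^2$. The equations for $z,z'$ give $(1+\nu)|(z,z')|=O(1+\nu)$. Thus $w=O(1)$ and $\nu=O(\delta)$.

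By Lemma 4(2), $|\nabla\Pi|\le\gamma$ if $K$ is large and $\delta,\varepsilon$ are small. So $P(e^{\mathrm i\phi},w)$ encodes $I$. Now fix $K$ and $\delta$. The quartic part of $P$ is at least $\delta|w|^4$, so for $|e_0|\le p$,
$$\langle w,\nabla_wP\rangle\ge3\delta|w|^4-O(1).\tag{2}$$

*Step 2.* For $u\in\mathbb C^{p/2}$ and large $L$, put
$$H(u,w)=L\sum_l l|u_l|^2+P\Big(\sum_lu_l,\;w\Big).$$
Consider a $1/L$-critical point on $\{|u|=1\}\times\mathbb R^p$. By (2), $w=O(1)$, so $u$ is within $O(1/L)$ of a coordinate circle. Rotating the phase of $u$ leaves the first term unchanged. Therefore $(\arg\sum_lu_l,\,w)$ is $O(1/L)$-critical for $P$, and $H$ encodes $I$.

*Step 3.* Let $h(t)=\int_0^t\tau^2(1-\tau)^2\,d\tau$. For $u,v\in\mathbb R^p$ with $|u|^2+|v|^2=1$ and small $\rho$, define
$$F=h(|v|^2)+\rho^5|u|^6H(u,v/\rho)-\rho^5|v|^6H(v,u/\rho).$$
Exchanging $u$ and $v$ turns $F$ into a constant minus $F$. So, at a $\rho^6$-critical point, we may assume $|v|\le|u|$.

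Put $w=v/\rho$ and differentiate along the tangent vector $(-|v|^2u/|u|^2,\,v)$. The result is at least
$$\tfrac12|v|^6+\rho^5|u|^6\langle w,\nabla_wH\rangle-O(\rho|v|^6+\rho^5).$$
By (2), $w=O(1)$. In the coordinates $(\hat u,w)$ with $\hat u=u/|u|$, we then have $\rho^{-5}F=H(\hat u,w)+O_1(\rho)$. Hence $(\hat u,w)$ is $O(\rho)$-critical for $H$. $\blacksquare$

The degree is lowered by second-order perturbation, in the spirit of the gadgets of [23].

**Lemma 6.** *Fix $d\ge3$, and suppose that a polynomial of degree at most $d+1$ on the unit sphere of $\mathbb R^j$ encodes $I$. For every polynomially bounded $B>2j^{d-2}$, one can construct a polynomial of degree at most $d$ on the unit sphere of $\mathbb R^{jB}$ that encodes $I$.*

*Proof.* On the sphere, write the given polynomial as $F=F_{d+1}+F'$. Here $F_{d+1}$ is a form of degree $d+1$, and $F'$ is a sum of forms of degrees $d$ and $d-1$. Choose a quadratic map $Q_2$ with $\langle u^{\otimes(d-1)},Q_2(u)\rangle=F_{d+1}(u)$, and put $Q=u^{\otimes(d-1)}+\delta Q_2$. For small $\delta$,
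$$\tilde F=|Q|^2+2\delta F'=1+2\delta F+O_1(\delta^2)$$
encodes $I$.

Take blocks $u_1,\dots,u_B\in\mathbb R^j$. For each $l$, choose $j^{d-1}$ coordinates lying all in earlier blocks (put $\varsigma_l=1$) or all in later blocks (put $\varsigma_l=-1$). Let $\pi_lu$ list them, a coordinate from block $l'$ being multiplied by $\sqrt{|l-l'|}$. For small $\tau$, set
$$G=\sum_l\Big(l|u_l|^2+2\tau\langle\pi_lu,Q(u_l)\rangle+2\varsigma_l\tau^2\delta F'(u_l)\Big).$$

At a $\tau^3$-critical point, all blocks but one, say $l$, are $O(\tau)$. Write $u_{l'}=\tau v_{l'}$ for $l'\ne l$, and $\hat u=u_l/|u_l|$. Since $Q$ and $F'$ vanish to order two at the origin,
$$\frac{G-l}{\tau^2}=\sum_{l'\ne l}(l'-l)|v_{l'}|^2+2\langle\pi_lv,Q(\hat u)\rangle+2\varsigma_l\delta F'(\hat u)+O_1(\tau).$$
The chosen coordinates contribute $-\varsigma_l|\pi_lv|^2$ to the sum. Completing the square leaves a nondegenerate quadratic form in shifted variables, plus $\varsigma_l\tilde F(\hat u)$. Hence $\hat u$ is $O(\tau)$-critical for $\tilde F$. $\blacksquare$

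### 5.3 The landscape near eigenvalue zero

We first turn $I'$ into a smooth map. Draw its square as $\{|p|+|p'|\le1\}$, and replace the labels $\pm1,\pm2$ by $\pm(1,0),\pm(0,1)$. After renaming labels, the top corner carries $(0,1)$. Interpolate in each cell with the weights $\psi,1-\psi$ in both grid directions. The resulting map $\zeta$ is odd on the boundary and satisfies $|\zeta|\le1$. In a cell without opposite labels, $|\zeta|\ge1/2$.

For $0\le\theta\le\pi$, define
$$Z(\theta,\tau)=\zeta\big((1-\psi(|\tau|))\cos\theta,\ \operatorname{sign}(\tau)\psi(|\tau|)\big),$$
and extend it by $Z(\theta+\pi,-\tau)=-Z(\theta,\tau)$. The pieces agree at the seams, where their $\theta$-derivatives vanish, so $Z=(Z_1,Z_2)$ is efficient. We have $Z_2=\operatorname{sign}\tau$ for $|\tau|\ge1$, and any point with $|Z|<1/2$ yields a solution of $I'$.

The map $Z$ is not a gradient. We make a gradient imitate its signs by adding rapidly oscillating copies of $\Pi$, analogous to the corrugations of Nash [24].

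Write $x=(\cos\theta,\sin\theta)$. For $t\in\mathbb R^2$, put $\tau=\langle x,t\rangle$, evaluate $Z$ at $(\theta,\tau)$, and let
$$Y=t+(Z_2-\tau)x .$$
Then $\langle x,Y\rangle=Z_2$. Both $Y$ and $x_iZ_1$ are $\pi$-periodic in $\theta$. Define also
$$\kappa(r)=\psi(20|r|-1),\quad \chi(a,t)=\psi(4a-1)\psi(3-a)\psi(3-|t|),\quad \Pi_0(z)=\psi(|z|-1)z^2 .$$

We use eight indices $\alpha=(i,\varphi,\pm)$, where $i\in\{1,2\}$ and $\varphi$ is one of the coordinates $\theta,t_i$. Put $V_\alpha=x_iZ_1$ if $\varphi=\theta$, and $V_\alpha=Y_i$ if $\varphi=t_i$. Choose $M$, $T$ and an even integer $N$ large, in this order. With new real variables $z_\alpha$, set $\beta_\alpha=T\kappa(x_i)\,\chi(a,t)\,(\pm V_\alpha)_+^2$ and
$$c=\sum_\alpha\frac{\kappa(2x_i)}{x_i}\Big[\Pi_0(z_\alpha)-z_\alpha^2+\frac{\beta_\alpha}{N}\big(\Pi(\pm N\varphi,z_\alpha)-\Pi_0(z_\alpha)\big)\Big].$$
Let $s=(t,z)\in\mathbb R^{10}$. Its $j$th coordinate has *type* $i(j)=i$ if it is $t_i$ or $z_{(i,\varphi,\pm)}$. With multipliers $b\in\mathbb R$ and $\eta\in\mathbb R^{10}$, the model is
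$$\Phi=2b(a^2-1)-x_1(b^2+4a+M)+\sum_j\big(2\eta_js_j-x_{i(j)}\eta_j^2\big)+c(\theta,a,s).\tag{3}$$
Two types are used so that some copies of $\Pi$ are active at every $\theta$. The residual $a^2-1$ will later supply a positive definite leading term.

**Lemma 7.** *The function $\Phi$ encodes $(I,I')$.*

*Proof.* Take an $N^{-3}$-critical point, and suppose that Lemma 2(2) applies to none of the eight points $(\pm N\varphi,z_\alpha)$. Constants are independent of $M,T,N$.

*The variables $z$.* We have $0\le\beta_\alpha/N\le1$ and $\partial_{z_\alpha}c=O(1)$, so the multiplier $\eta_\alpha$ of $z_\alpha$ is $O(1)$. If $\beta_\alpha\ge1/N$, then $\kappa(2x_i)=1$ and
$$x_i\partial_{z_\alpha}\Phi+\partial_{\eta_\alpha}\Phi=(1-\beta_\alpha/N)\Pi_0'+(\beta_\alpha/N)\partial_z\Pi .$$
By Lemma 2(1), the two terms never have opposite signs. Thus $|\partial_z\Pi|\le2/N\le\gamma$, and consequently $\partial_\phi\Pi>\gamma$.

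It follows that differentiating the phase $\pm N\varphi$ in the two terms $(i,\varphi,\pm)$ contributes
$$\Gamma\,T\kappa(x_i)\chi\,V|V|/x_i+O(1/N)\tag{4}$$
to $\partial_\varphi\Phi$, for some $\Gamma\ge\gamma$. This also holds when $\beta_\alpha<1/N$, with $\Gamma=\gamma$. The other contributions of $c$ are $O(T/N)$ in the directions $a,t$, and $O(1)$ in the direction $\theta$.

*The variables $t$.* Combining the equations for $t_i$ and its multiplier gives
$$2t_i+\Gamma_iT\kappa(x_i)\chi\,Y_i|Y_i|=O(T/N).\tag{5}$$
Since $\chi=0$ for $|t|\ge3$, we have $|t|<3$. Also $t_iY_i\le O(T/N)|Y_i|$, whence
$$|t|^2-\tau^2+\tau Z_2=\langle t,Y\rangle\le O(T/N).$$
This excludes $|\tau|\ge1$, and then gives $|t|\le2$. The multiplier of $t_i$ is $O(1)$. This follows from its own equation if $|x_i|\ge1/20$, and otherwise from the equation for $t_i$, in which $\kappa(x_i)=0$.

*The variables $a,b,\theta$.* The equations for $b$ and $a$ are $x_1b=a^2-1+O(T/N)$ and $ab=x_1+O(T/N)$. Therefore
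$$a^3-a=x_1^2+O\big((1+|a|)T/N\big).$$
As $a^3-a<0.4$ for $a\le1$, there are two cases: either $-1.1\le a\le0.1$ and $x_1^2\le1/2$, or $0.9\le a\le1.4$ and $|b|\le2$. By (4),
$$\partial_\theta\Phi=x_2(b^2+4a+M)+T\chi\,Z_1|Z_1|\sum_i\Gamma_i'\kappa(x_i)|x_i|+O(1).$$

In the first case $\chi=0$, and this derivative is large because $M$ is large. This is a contradiction.

In the second case $\chi=1$, so $Z_1^2=O(M/T)$. If $|x_i|\ge1/10$, then (5) gives $Y_i^2=O(1/T)$. If $|x_i|<1/10$, then $|Y_i-t_i|\le1/5$, and the bound on $t_iY_i$ gives $|Y_i|\le1/4$. Since $Z_2=\langle x,Y\rangle$, we conclude that $|Z|<1/2$. $\blacksquare$

**Lemma 8.** *There is a polynomially bounded $k_0$ such that the following holds for all polynomially bounded even $k_2\ge k_0$ and $k_1\ge k_2+k_0$. One can construct a cubic form*
$$f=-x_1A_1(y^{(1)})-x_2A_2(y^{(2)})+\langle y,Q(w)+R(x,w)\rangle+R_0(x,w)\tag{6}$$
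*in $x\in\mathbb R^2$, $y=(y^{(1)},y^{(2)})\in\mathbb R^{k_1}\times\mathbb R^{k_2}$ and $w\in\mathbb R^{k_1+k_2}$, such that:*

1. *$A_1,A_2$ are positive definite with moderate eigenvalues, and $|w|^2=O(|Q(w)|)$;*
2. *$R$ and $R_0$ have degree at most one in $w$;*
3. *the restriction of $f$ to the cylinder $|x|=1$ encodes $(I,I')$.*

*Proof.* *Step 1: replacing $c$ by a network.* The functions $x_1c$ and $x_2c$ are admissible functions of $\phi=2\theta$ and $(a,s)$. Approximate them closely by Lemma 3, and concatenate the two networks. With their outputs $o_1,o_2$, the function $o=x_1o_1+x_2o_2$ approximates $c$.

We may append to $s$ any number of dummy coordinates of either type, with their terms $2\eta_js_j-x_{i(j)}\eta_j^2$. Lemma 7 remains valid, since these variables and their multipliers are as small as the gradient.

For small $\delta$, let $\Phi_1$ be (3) with $c$ replaced by $2\delta b|s|^2+\Lambda$, where $\Lambda$ is (1) with $\xi=x_1$ and $\nu=2\delta b$. The residual multiplied by $2b$ is now
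$$a^2-1+\delta|s|^2+\delta|\omega|^2 .\tag{7}$$

We claim that every $\varepsilon$-critical point with $\varepsilon\le1$ is bounded independently of $\delta$ and $K$. The equation for $b$ gives
$$x_1b\ge a^2+\delta|s|^2-2.\tag{8}$$
Thus $\xi\nu\ge-1$ and Lemma 4(1) applies. With $E=1+\delta|b|$, the equations for $b,a,\eta,s$ give
$$x_1b=a^2+\delta|s|^2+O(1),\quad ab=O(E),\quad s_j=x_{i(j)}\eta_j+O(1),\quad \eta_j+2\delta bs_j=O(E).\tag{9}$$
In particular, $(1+2\delta b\,x_{i(j)})\eta_j=O(E)$. It therefore suffices to bound $b$.

Replacing $\theta$ by $\theta+\pi$ and negating all multipliers negates $\Phi_1$. So we may assume $b\ge1$, and then $a=O(1)$. Splitting $\eta$ by type, the equation for $\theta$ is
$$x_2\Big(b^2+|\eta^{(1)}|^2+\sum_j|\mu_j|^2/K_j\Big)-x_1|\eta^{(2)}|^2=O(E).\tag{10}$$

- Suppose $2\delta bx_2\ge-1/2$. By (8), also $2\delta bx_1\ge-1/2$, so $\eta=O(E)$. Then (9) gives $E|s|=O(E)$, and hence $x_1b=O(1)$. By (10), $x_2b^2=O(E^2)$. Therefore $b^2=O(b+1+\delta^2b^2)$, and $b=O(1)$.
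- Suppose $2\delta bx_2<-1/2$. Then $E=O(\delta b)$, and (10) gives $b/(4\delta)\le-x_1|\eta^{(2)}|^2+O(\delta b)$. This forces $x_1<0$. By (8), $|x_1|\le2/b$ and $\delta|s|^2\le2$, so (9) gives $|\eta|^2=O(\delta b^2)$. Thus $b/(4\delta)=O(\delta b)$, which is impossible.

This proves the claim. By Lemma 4(2), the point $(\theta,a,s,b,\eta)$ is critical for $\Phi$ up to $O(\varepsilon+\delta+1/K)$ and the approximation error of the network. So $\Phi_1$ encodes $(I,I')$. Fix $\delta$ and $K$.

*Step 2: homogenization.* Put $v=(a,s,\omega)\in\mathbb R^k$ and $y=(b,\eta,\mu)\in\mathbb R^k$. Then
$$\Phi_1=-x_1A_1(y)-x_2A_2(y)+\langle y,Q(v)\rangle+\cdots,$$
where $A_1,A_2$ are positive definite on complementary sets of coordinates, and $Q$ is quadratic. The omitted terms have degree at most one in each of $y$ and $v$. By (7), one component of $Q$ is positive definite.

For large $L$ and new variables $v',y'\in\mathbb R^k$, set
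$$\Phi_2=\Phi_1+\langle y,Q(v')\rangle+L\langle y',v'\rangle-x_1|y'|^2 .$$
Substitute $v_j=\langle x,w_j\rangle$ and $v_j'=\langle x^\perp,w_j\rangle$, where $w_j\in\mathbb R^2$ and $x^\perp=(-x_2,x_1)$. On $|x|=1$ we have
$$v_jv_l+v_j'v_l'=\langle w_j,w_l\rangle,\qquad e_0=(x_1+\mathrm ix_2)^2,\qquad 1=|x|^2 .$$
Hence $\Phi_2$ is the restriction of a cubic form (6) satisfying (1) and (2), with $y'$ included in $y^{(1)}$. Here $k_2$ is the number of coordinates of type 2, and $k_1=2k-k_2$. The dummy coordinates give all the stated dimensions.

It remains to consider a $1/L$-critical point on the cylinder. Put $\mathcal Y=1+|y|+|y'|$ and $\mathcal V=1+|v|+|v'|$. The substitution is a rotation for fixed $\theta$, and it changes the $\theta$-derivative by $O(\mathcal V/L)$. Differentiating $\Phi_2$ along $y\partial_y+\frac12(y'\partial_{y'}-v\partial_v-v'\partial_{v'})$ and along $\theta$ gives
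$$x_1\big(A_1+\tfrac12|y'|^2\big)+x_2A_2=O(\mathcal{YV}),\qquad x_2\big(A_1+|y'|^2\big)-x_1A_2=O(\mathcal{YV}),$$
with constants independent of $L$.

Adding these with weights $x_1,x_2$ bounds $A_1+\frac12|y'|^2$, and then $A_2$, by $O(\mathcal{YV})$. Thus $\mathcal Y=O(\mathcal V)$. The equation for $b$ gives $\mathcal V^2=O(\mathcal Y)$, so both are $O(1)$. The equations for $v'$ and $y'$ now give $y',v'=O(1/L)$. Therefore $(\theta,v,y)$ is $O(1/L)$-critical for $\Phi_1$. $\blacksquare$

### 5.4 Proof for Theorem 2

**Part (1).** Lemma 5 and seven applications of Lemma 6 give a polynomial of degree at most three that encodes $I$ on the unit sphere of $\mathbb R^k$. The last application allows every stated $k=jB$. On the sphere, this polynomial is a sum $C_2+C_3$ of a quadratic and a cubic form. For small $\delta$, put
$$g=x|y|^2+\delta\big(\sqrt2\,xC_2(y)+C_3(y)\big),\qquad\varepsilon=\delta^2 .$$

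Suppose $|\operatorname{grad}g|<\varepsilon|y|$. Since $g$ is odd, we may write $(x,y)=(\cos\alpha,\,u\sin\alpha)$ with $|u|=1$ and $0<\alpha\le\pi/2$. From
$$\partial_\alpha g=\sin\alpha\,\big(2\cos^2\alpha-\sin^2\alpha+O(\delta)\big)$$
we obtain $\sqrt2\cos\alpha=\sin\alpha+O(\delta)$. The gradient in $u$ is then $\delta\sin^3\alpha\,\big(\operatorname{grad}(C_2+C_3)(u)+O(\delta)\big)$. Its norm is at most $\delta^2$, so $u$ is $O(\delta)$-critical for $C_2+C_3$ and yields a solution.

**Part (2).** Choose $k_1,k_2$ allowed by both part (1) and Lemma 8. Let $g_i=x_iA_i(y^{(i)})+C^{(i)}(y^{(i)})$ be the two forms from part (1). After a linear change of each $y^{(i)}$ in (6), we may assume that $f$ has these same $A_1,A_2$. For small $\rho$, define
$$F(x,y,w)=\rho^6f(x,y/\rho^3,w/\rho)-C^{(1)}(y^{(1)})-C^{(2)}(y^{(2)}).$$
This is a cubic form in $2+2(k_1+k_2)$ variables. At a $\rho^7$-critical point on the sphere,
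$$\nabla F=\lambda\,(x,y,w)+O(\rho^7)\tag{11}$$
for some $\lambda\in\mathbb R$.

First, $F=-g_1-g_2+O_1(\rho)$. So the component of $\nabla g_i$ orthogonal to $(x_i,y^{(i)})$ is $O(\rho)$. By part (1) and homogeneity, either we obtain a solution of $I$, or $|y|^2=O(\rho)$. Assume the latter, and put
$$\Omega=|w|+\rho,\qquad\mathcal E=|y|^3+\rho^2|y|\Omega+\rho^5\Omega .$$

The field $2x\partial_x-y\partial_y+\frac12w\partial_w$ annihilates $x_iA_i$ and $\langle y,Q(w)\rangle$. Applied to the remaining terms of $F$, it gives $O(\mathcal E)$. By (11),
$$\lambda\big(2|x|^2-|y|^2+\tfrac12|w|^2\big)=O(\mathcal E).$$
The bracket is at least $1/4$, so $\lambda=O(\mathcal E)$.

The $x$-component of (11) now gives $A_1+A_2=O(\mathcal E)$. Since $y$ is small and $\rho\le\Omega$, this implies $|y|=O(\rho^2\Omega)$. The $y$-component gives $\rho|Q(w)|=O(\rho^2\Omega)$, so $|w|^2=O(\rho\Omega)$. We conclude that
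$$w=O(\rho),\qquad y=O(\rho^3).$$

Use the coordinates $\hat x=x/|x|$, $\tilde y=y/\rho^3$ and $\tilde w=w/\rho$ on the sphere. Then $\rho^{-6}F=f(\hat x,\tilde y,\tilde w)+O_1(\rho^2)$. The point is therefore $O(\rho)$-critical for $f$ on the cylinder, and it yields a solution by Lemma 8. $\blacksquare$

### 5.5 Proof of the developed lemmas

#### 5.5.1 Proof of Lemma 2

Let $D(z)=\operatorname{dist}(z,[0,J+1])^2$ and $\beta(z)=(1-4z^2)_+^2$. Note that $1-\beta(z)\le8z^2$. Put $\sigma(0)=1$, $W_0=D$, and
$$W_u(z)=D(z)+1-\sum_{a\in\mathbb A,\ a\ge u}\beta(z-a)\qquad(1\le u\le J+1).$$
For $u\in\mathbb A\cup\{0\}$, pass from $W_u$ to $W_{u+1}$ in three steps:
$$W_u\ \to\ D\ \to\ D+8(z-\sigma(u))^2\ \to\ W_{u+1}.$$
For the other $u\le J$ we have $W_u=W_{u+1}$, and we use three constant steps. This gives functions $U_0,\dots,U_L$, where $L=3J+3$ and $U_L=U_0+1$. For $0\le\tau\le1$, set
$$G(l+\tau,z)=U_l+\psi(\tau)(U_{l+1}-U_l)-(l+\tau)/L .$$
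Then $G(t,z)$ extends to an efficient function of period $L$ in $t$.

For $|z|\ge R:=2J+4$, we have $\operatorname{sign}(z)\,\partial_zG\ge1$ and $G\le20z^2$. Replace $G$ by $G+\psi(|z|/R-1)(20z^2-G)$. The derivative bound is preserved.

Suppose $|\partial_zG|\le\varepsilon<1$, so that $|z|<R$. We examine the term $\psi'(\tau)(U_{l+1}-U_l)$ of $\partial_tG$, which vanishes in a constant step.

- In a first step it is nonpositive, because $D\le W_u$.
- In a second step, $\partial_zG=D'+16\psi\cdot(z-\sigma(u))$, and the two summands never have opposite signs. Hence $\psi\,|z-\sigma(u)|\le\varepsilon$. Since $\psi'\le6\sqrt\psi$, the term is $O(\sqrt\varepsilon)$.
- In a third step with $\sigma(u)\in\mathbb A$ it is nonpositive, because $W_{u+1}\le D+1-\beta(z-\sigma(u))\le D+8(z-\sigma(u))^2$.

So, for small $\varepsilon$, we have $\partial_tG\le-1/(2L)$ unless $u$ solves $I$. The function $\Pi(\phi,z)=G(-L\phi/2\pi,Rz)/(20R^2)$ has the required properties. $\blacksquare$

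#### 5.5.2 Proof of Lemma 3

We extract digits on several shifted grids, a smooth version of the averaging device of [25].

For each real input $s_r$, a network can form the unit complex number $e^{\mathrm i\phi_r}=2/(1+\mathrm is_r)-1$, and $|d\phi_r/ds_r|\le2$. By admissibility, $G$ is an efficient function of $\phi$ and these angles, on a torus of bounded dimension. We first approximate it by an arithmetic circuit in the sines and cosines of the angles.

Let $S(t)=(3t-t^3)/2$, with iterates $S_p$ on $[-1,1]$. We have $S(t)\ge11t/8$ on $[0,1/2]$. On $[0,1]$,
$$1-S(t)\le\tfrac32(1-t)^2,\qquad0\le S'(t)\le\min\big(\tfrac32,\,3(1-t)\big).$$
Call a quantity *negligible* if it is $2^{-\Omega(2^p)}$. These inequalities show that $S_p$ on $|t|\ge1/2$, and $S_{4p}$ on $|t|\ge2^{-p-1}$, differ negligibly from $\operatorname{sign}t$ in $C^1$.

Put $h=2\pi2^{-p}$. For each angle $\vartheta$, use the two grids $\iota h/2+h\mathbb Z$, $\iota\in\{0,1\}$, with weights
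$$\chi_\iota(\vartheta)=\tfrac12\big(1-(-1)^\iota S_p(\cos2^p\vartheta)\big).$$
The weights sum to one and have derivatives at most $3^p$. Within distance $h/6$ of its own grid, $\chi_\iota$ is negligible in $C^1$. Elsewhere, the numbers
$$\tfrac12\big(1-S_{4p}(\sin2^l(\vartheta-\iota h/2))\big),\qquad0\le l<p,$$
differ negligibly in $C^1$ from the binary digits of the index of the cell containing $\vartheta$. The sines and cosines are obtained by repeated complex squaring.

For each of the boundedly many product grids, a Boolean circuit of polynomial size maps a cell index to the coefficients of
$$G(\vartheta^0)+\sum_r\partial_rG(\vartheta^0)\sin(\vartheta_r-\vartheta_r^0),$$
where $\vartheta^0$ is the centre of the cell. The coefficients are taken in the basis $1,\cos\vartheta_r,\sin\vartheta_r$ and rounded to accuracy $h^2$. Evaluate this circuit on the approximate digits, replacing NOT by $1-t$ and AND by multiplication.

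The resulting function has $C^1$ norm $2^{\mathrm{poly}}$ everywhere, with the polynomial taken in $p$ and the input length. At distance at least $h/6$ from the grid, its error is $O(h^2)$ and its gradient error is $O(h)$. Summing these functions with the product weights approximates $G$ in $C^1$ within $O(3^ph^2+h)$. Since $3^ph^2=O((3/4)^p)$, a polynomially large $p$ suffices.

All gates of this circuit are bounded by a moderate number. Hence perturbing each gate by $\delta$ in $C^1$ perturbs the output by $O_1(\delta)$. Express products through squares, round the constants, and replace each square $t^2$ by
$$\frac1{\delta^2}\Big(1-\operatorname{Re}\frac1{1+\mathrm i\delta t}\Big)=\frac{t^2}{1+\delta^2t^2}.$$
For small $\delta$, this is the required network. $\blacksquare$

#### 5.5.3 Proof of Lemma 4

Put $p_j=(1+\mathrm i\ell_j)\omega_j$, so that $|\omega_j|\le|p_j|$. We have
$$\nabla_{\mu_j}\Lambda=2r_j-2\xi\mu_j/K_j,\qquad\nabla_{\omega_j}\Lambda=2(1-\mathrm i\ell_j)\mu_j+2\nu\omega_j+F_j,$$
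where $|F_j|=O\big(1+\sum_{l>j}|\mu_l||\omega_l|\big)$.

The first equation gives $|\xi\mu_j-K_jp_j|\le\frac32K_j$. Taking the inner product of the second with $\xi\omega_j$, and using $\xi\nu\ge-1$, yields
$$(2K_j-2)|p_j|\le3K_j+1+|\xi F_j| .$$
If $|p_l|\le2$ for all $l>j$, then $|\xi\mu_l|\le4K_l$ and $|\xi F_j|=O(K_j/K)$. For large $K$, downward induction gives $|p_j|\le2$ for all $j$. Since $|1-\mathrm i\ell_j|\ge1$, a second downward induction gives $\mu=O(1+|\nu|)$. Also $\nabla_{(\phi,s)}\Lambda=O(|\mu|)$. This proves (1).

If $|\nu|\le1$, the first equation gives $r=O(\varepsilon+1/K)$. Define $\omega(\phi,s,r)$ recursively by $\omega_j=(e_j+r_j)/(1+\mathrm i\ell_j)$. For $|r_j|\le3$, its first and second derivatives are $O(1)$, so $\omega-\omega^*=O(|r|)$.

Differentiate $o(\omega)+2\sum_j\langle\mu_j,r_j\rangle$ in $(\phi,s)$ along this parametrization, keeping $r$ and $\mu$ fixed. Its $\omega$-gradient at the given point is $O(\varepsilon+|\nu|)$, so
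$$\nabla_{(\phi,s)}\big[o(\omega(\phi,s,r))\big]=\nabla_{(\phi,s)}\Lambda+O(\varepsilon+|\nu|).$$
Replacing $r$ by $0$ changes the left side by $O(|r|)$. This proves (2). $\blacksquare$

## 6 Proof of Theorem 1

The upper bounds are given by Lemma 1. Multiplying a cubic form by $|\mathbf v|^{m-3}$ gives a form of degree $m$ with the same restriction to the sphere. So it suffices to prove hardness for $m=3$.

For statement (1), take the form of Theorem 2(2), whose dimension is even. Round its coefficients so finely that its gradient on the sphere changes by less than half the tolerance. Every solution of $\mathrm{EIG}_3$ for the resulting rational tensor, with a suitable moderate $\varepsilon$, yields a solution of $(I,I')$. By (F3), the problem is hard for $\mathsf{PPA}\cap\mathsf{PLS}$.

For statement (2), take the form $g=xA(y)+C(y)$ of Theorem 2(1). Rounding the coefficients of $A$ and $C$ to accuracy $\delta$ changes its gradient by $O(\delta|y|)$. So we may assume that $g$ is rational, after halving $\varepsilon$. A solution of $\mathrm{FIX}_3$ with tolerance $\varepsilon'$ satisfies
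$$0<\lambda=g(x,y)=O(|y|^2),\qquad|\operatorname{grad}g|\le3\varepsilon'\lambda .$$
For small $\varepsilon'$, this implies $|\operatorname{grad}g|<\varepsilon|y|$, and the point yields a solution of $I$. By (F1), the problem is $\mathsf{PLS}$-hard. $\blacksquare$

## 7 Conclusion and future work

We have determined the complexity of computing one real eigenpair of a symmetric tensor of odd order. The problem is complete for $\mathsf{PPA}\cap\mathsf{PLS}$, and it becomes $\mathsf{PLS}$-complete when a fixed point of TPM is required. Thus the eigenvalue zero, which the robustness analysis of [5, 7] sets aside, changes the class for which the problem is complete. Moreover, $\mathrm{EIG}_m$ in even dimension cannot be reduced to odd dimension unless $\mathsf{PPA}\cap\mathsf{PLS}=\mathsf{PPAD}\cap\mathsf{PLS}$.

These are worst-case statements. The tolerance is exponentially small relative to the norm of the tensor. This is unavoidable, since gradient ascent solves $\mathrm{EIG}_m$ at inverse-polynomial relative tolerance in polynomial time. The constructed tensors also have entries of very different magnitudes and lie close to degenerate tensors. It would be interesting to know whether Theorem 1 holds for bounded integer entries, and whether it holds for sums of $m$th powers of the vectors of a unit-norm tight frame, the class that contains the regular simplex tensors.
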